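# ADMISSIBLE TOLERANCE SCHEDULES FOR INEXACT KRYLOV SUBSPACE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system is to be solved with $k$ matrix-vector products whose relative errors are bounded by given tolerances $\eta_1,\dots,\eta_k$, in this order. We determine the best worst-case residual for every such sequence, up to the factors stated below. All other operations are exact, and a set containing the spectrum is known. Call a sequence admissible if, for every $m$, any $m$ consecutive terms include one that does not exceed an explicit threshold $\tau_m$. Let $N$ be the length of the longest admissible subsequence. For Hermitian matrices with spectrum in $[1/\kappa,1]$, $\kappa\ge2$, no method can guarantee a relative residual below $q^{N+1}$, where $q$ is the Chebyshev convergence factor. An explicit iteration reaches $\varepsilon=3q^{N+1}$ once the tolerances are divided by a factor polylogarithmic in $\kappa/\varepsilon$. An analogous result, with losses polynomial in $N$, holds for classes of indefinite and non-Hermitian matrices. The maximal admissible sequences correspond to binary trees. The relaxation strategy of Bouras and Frayssé is one of these trees, and no other tree is more expensive.

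## 1. Introduction

In many linear systems the matrix is available only through a routine that approximates its action on a vector, at a cost that grows with the accuracy. Schur complements and the overlap operator of quantum chromodynamics are examples. An iterative solver then needs a tolerance for every product.

Bouras and Frayssé [2] observed that the tolerance in GMRES may grow in inverse proportion to the residual norm. This *relaxation strategy* was analyzed by van den Eshof and Sleijpen [17] and by Simoncini and Szyld [15]. The question posed in [17, Section 3] is more general: how large may the errors be if a residual of order $\varepsilon$ is to be reached without much delay?

The available answers are sufficient conditions for particular methods. In [17] relaxation is shown to preserve the convergence of Richardson and Chebyshev iteration. Conditions for GMRES and the Conjugate Gradient method are given in [10, 11]. Nested iterations [6, 18] succeed with a different pattern, in which a few accurate products are spread among many inaccurate ones. Van Dessel and Glineur [19] optimize the tolerances in the error bound of a given first-order method. These results do not say which patterns are possible when the method is free as well.

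In this paper we answer that question in the worst-case sense, for tolerances fixed in advance and a known set containing the spectrum. The criterion can be summarized as follows.

> *For every $m$, each run of $m$ consecutive steps must contain one product whose accuracy matches the progress of $m$ exact steps.*

The position of this product within the run is irrelevant. An arbitrary sequence of tolerances is worth as many exact products as there are terms in its longest subsequence with this property.

For positive definite systems this determines the optimal residual up to a factor 3, if $\mathcal O(\log\log(\kappa/\varepsilon))$ guard digits are added to each product (Theorem 2.2). The result is uniform in the condition number $\kappa\ge2$, and it includes errors much larger than the smallest eigenvalue. Theorem 2.3 treats spectra in a union of real intervals, a circle or a convex set, with polynomial losses. The lower bounds hold for all methods, including nonlinear and randomized ones. For methods of Krylov type they extend, again with polynomial losses, to tolerances chosen during the run (Theorem 6.1).

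For exact products, the optimality of Krylov subspace methods goes back to Nemirovsky [13]. It was recently established for randomized methods by Dereziński, Epperly and Meyer [7] and Shamir [14], and for complex spectra by Chen et al. [3]. These bounds count products. We know of no earlier characterization for linear systems that accounts for both the accuracy and the order of the products. The order matters: merely sorting an admissible sequence of length $n$ can reduce its worth to $\mathcal O(\sqrt n)$ exact products.

Section 2 sets up the model and states the results. Section 3 gives a general lower bound and a general bound on the residual gap. These are applied to positive definite systems in Section 4 and to other spectra in Section 5. Section 6 treats adaptive tolerances, and Section 7 compares relaxation with the other strategies.

## 2. Inexact methods and their schedules

We consider
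$$Ax=b,\qquad \|b\|=1, \tag{2.1}$$
in arbitrary dimension, with the Euclidean norm. Let $\Sigma\subset\mathbb C\setminus\{0\}$ be an infinite compact set, scaled so that $\max_{z\in\Sigma}|z|=1$. We write $\|p\|_\Sigma$ for the maximum of $|p|$ on $\Sigma$.

A *schedule* is a sequence $\eta=(\eta_1,\dots,\eta_k)$ of positive numbers. In step $j$ a *method* selects a vector $y_j$ and receives
$$z_j=Ay_j+g_j,\qquad \|g_j\|\le\eta_j\|A\|\,\|y_j\|. \tag{2.2}$$
This is the error model of [17]. After step $k$ the method returns a vector $x$. Its choices may depend in any measurable way on $\Sigma$, $\eta$, $b$, the earlier answers and a random seed. All other operations are exact, and storage is unlimited.

We denote by $\mathcal E_\Sigma(\eta)$ the infimum of all $\varepsilon$ for which some method achieves $\|b-Ax\|\le\varepsilon$ with probability at least $1/2$, for every normal $A$ with spectrum in $\Sigma$, every $b$, and all errors allowed by (2.2). The methods in our upper bounds are deterministic.

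### 2.1. Admissible schedules

Fix thresholds $\tau_1>\tau_2>\cdots$ that tend to zero. A schedule of length $n$ is *admissible* if
$$\min(\eta_i,\dots,\eta_j)\le\tau_{j-i+1}\qquad\text{for all }1\le i\le j\le n. \tag{2.3}$$
The *effective length* $N(\eta)$ of an arbitrary schedule is the length of its longest admissible subsequence. The terms of this subsequence need not be adjacent in $\eta$.

The effective length is easy to compute. The *grade* $m_j$ of step $j$ is the largest $m$ with $\eta_j\le\tau_m$, or zero if there is none. A *window* is a possibly empty set of consecutive steps. In a nonempty window $W$, take a step $v$ of maximal grade, and let $W'$ and $W''$ be the parts of $W$ before and after $v$. Put
$$N_\emptyset=0,\qquad N_W=\min\{m_v,\;1+N_{W'}+N_{W''}\}. \tag{2.4}$$

We also need a dual description. Integers $0=t_0<t_1<\dots<t_s=k+1$ define a *cutting* of the schedule, with windows $W_i=\{j:t_{i-1}<j<t_i\}$. Let $\ell_i$ be one plus the maximal grade in $W_i$, with $\ell_i=1$ if $W_i$ is empty. Then
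$$\eta_j>\tau_{\ell_i}\qquad\text{for }j\in W_i. \tag{2.5}$$

**Lemma 2.1.** *We have $N(\eta)=N_{\{1,\dots,k\}}$, and $N(\eta)+1$ is the minimum of $\ell_1+\dots+\ell_s$ over all cuttings.*

*Proof.* An admissible subsequence has at most $\ell_i-1$ terms in $W_i$, by (2.3) and (2.5). It has at most $s-1$ other terms. Hence $N(\eta)+1\le\sum\ell_i$ for every cutting.

It now suffices to prove two claims by induction on $|W|$. The window $W$ has admissible subsequences of every length $n\le N_W$, and it has a cutting with $\sum\ell_i=N_W+1$. Both are clear if $W$ is empty.

For $1\le n\le N_W$, take admissible subsequences of $W'$ and $W''$ of total length $n-1$, and put $v$ between them. The result is admissible because $m_v\ge n$. If $N_W=m_v$, the cutting with the single window $W$ has the required sum. Otherwise, cut at $v$ and use the cuttings of $W'$ and $W''$. Their sums add up to $N_{W'}+N_{W''}+2=N_W+1$. ∎

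### 2.2. The main results

For $\kappa\ge2$ we write
$$\mu=\frac1\kappa,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=e^{-\gamma},\qquad
\tau_m=\frac{\mu}{\cosh m\gamma-1}=\frac{2\mu q^m}{(1-q^m)^2}. \tag{2.6}$$
Then $\tanh^2(\gamma/2)=\mu$ and $\sinh^2(\gamma/2)=1/(\kappa-1)$, so that $4\mu\le\gamma^2\le8\mu$. The threshold $\tau_m$ behaves like $1/(2m^2)$ for $m\ll\sqrt\kappa$ and like $2q^m/\kappa$ for $m\gg\sqrt\kappa$.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $\Sigma=[1/\kappa,1]$ with $\kappa\ge2$, let $\eta$ be any schedule, and let $N$ be its effective length for the thresholds (2.6). Put $\Lambda=\log(4\kappa/q^{N+1})$ and $K=C\Lambda^{17}$. Then*
$$\mathcal E_\Sigma(\eta)\ge q^{N+1}\qquad\text{and}\qquad \mathcal E_\Sigma(\eta/K)\le3\,q^{N+1}.$$

For a general set $\Sigma$, let
$$\epsilon_j=\min\{\|p\|_\Sigma:\ \deg p\le j,\ p(0)=1\}.$$
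We assume that there are $q\in(0,1)$ and $L>0$ such that, for all $j\ge0$,
$$q^j\le\epsilon_j\le(j+2)^Lq^j,\qquad |p[z,z']|\le(j+2)^L\|p\|_\Sigma\quad(\deg p\le j,\ z,z'\in\Sigma). \tag{2.7}$$
Here $p[z,z']$ is the divided difference, which equals $p'(z)$ if $z=z'$.

**Theorem 2.3.** *Let $\Sigma$ satisfy (2.7). There is a constant $C_\Sigma$ with the following property. Let $\eta$ be any schedule, let $N$ be its effective length for the thresholds $\tau_m=q^m$, and put $K=(N+2)^{C_\Sigma}$. Then*
$$\mathcal E_\Sigma(K\eta)\ge q^N/K\qquad\text{and}\qquad\mathcal E_\Sigma(\eta/K)\le Kq^N.$$
*The method for the upper bound achieves it for every matrix, normal or not, with $\|p(A)\|\le3\|p\|_\Sigma$ for all polynomials $p$.*

Assumption (2.7) holds for convex sets and for finite unions of nondegenerate real intervals. In both cases $\log(1/q)$ is the value at zero of the Green function with pole at infinity, and $\epsilon_j\ge q^j$ is the Bernstein–Walsh inequality. The bound $\epsilon_j=\mathcal O(q^j)$ is proved in [1] and [4], respectively. The bound on divided differences follows from Markov's inequality on segments. By the maximum principle, (2.7) also holds for a circle that does not enclose zero.

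The theorem therefore covers the Hermitian indefinite and the shifted unitary forms of the overlap operator in [17, (3.1)], for $r>1$. Its last statement covers all matrices whose field of values lies in a convex $\Sigma$, since these satisfy $\|p(A)\|\le(1+\sqrt2)\|p\|_\Sigma$ by [5].

## 3. The analysis of inexact methods

### 3.1. A general lower bound

An exact product with a Hessenberg matrix reveals one new coordinate. An inexact product need not reveal it if the relevant subdiagonal entry is smaller than the tolerance. We combine this observation with a random choice of basis, a standard device for lower bounds against randomized methods [21].

For an upper Hessenberg matrix $H$ with indices $0,\dots,s$, let
$$\rho(H)=\min\{\|e_0-Hv\|:\ v\in\operatorname{span}(e_0,\dots,e_{s-1})\}.$$

**Lemma 3.1.** *Let $H$ be normal and upper Hessenberg, with spectrum in $\Sigma$. Suppose that $\eta$ has a cutting $W_1,\dots,W_s$ such that $|h_{i,i-1}|<\eta_j$ for all $i$ and all $j\in W_i$. Then $\mathcal E_\Sigma(\eta)\ge\rho(H)$.*

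*Proof.* Take $\lambda_0\in\Sigma$ with $|\lambda_0|=1$ and a large dimension $D$. Let $V=[v_0,\dots,v_s]$ be uniformly distributed among the matrices with orthonormal columns and $v_0=b$. The matrix
$$A=VHV^*+\lambda_0(I-VV^*)$$
is normal, has its spectrum in $\Sigma$, and has norm one.

Let $\Pi_i$ be the orthogonal projection onto $\operatorname{span}(v_0,\dots,v_{i-1})$. Define *ideal answers* by
$$z_j=\lambda_0(I-\Pi_i)y_j+\begin{cases}\Pi_iA\Pi_iy_j,& j\in W_i,\\ A\Pi_iy_j,& j=t_i.\end{cases}$$
They depend on $V$ only through $v_0,\dots,v_{i-1}$ in the first case, and through $v_0,\dots,v_i$ in the second. Their error is at most $2\|(VV^*-\Pi_i)y_j\|$, plus $|h_{i,i-1}|\,\|y_j\|$ in the first case.

Run a method with the ideal answers, and write $y_{k+1}=x$ for its output. For $t_{i-1}<j\le t_i$, the vector $y_j$ is a function of the seed and of $v_0,\dots,v_{i-1}$. Given these, each remaining column of $V$ is uniformly distributed on a unit sphere in dimension $D-i$. So the conditional expectation of $\|(VV^*-\Pi_i)y_j\|^2$ is at most $s\|y_j\|^2/(D-s)$.

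Fix $\zeta>0$. For large $D$, with probability at least $3/4$, all $k+1$ vectors satisfy
$$\|(VV^*-\Pi_i)y_j\|\le\zeta\|y_j\|.$$
If $\zeta$ is small enough, all ideal answers then satisfy (2.2). Let the actual answer be the ideal one whenever that satisfies (2.2), and the exact product otherwise. On the above event the two runs coincide.

On this event, $x'=x-v_sv_s^*x$ satisfies $\|x-x'\|\le\zeta\|x\|$ and
$$\|b-Ax'\|\ge\|e_0-HV^*x'\|\ge\rho(H).$$
Since $\|x\|\le\|A^{-1}\|(1+\|b-Ax\|)$, it follows that
$$\|b-Ax\|\ge\frac{\rho(H)-\zeta'}{1+\zeta'},\qquad\zeta'=\frac{\zeta}{\operatorname{dist}(0,\Sigma)}.$$
By averaging, there is a fixed $V$ for which this holds with probability at least $3/4$ over the seed. Now let $\zeta\to0$. ∎

### 3.2. A general bound on the residual gap

Let $x_0=0,x_1,x_2,\dots$ be iterates with *computed residuals* $r_0=b,r_1,r_2,\dots$. As in [17], we study the *residual gap*
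$$d_j=r_j-(b-Ax_j).$$
Usually $r_j$ is computed either directly or by updating $r_{j-1}$. We update from the last step that was at least as accurate as the present one. The *anchor* $\pi(j)$ is the largest $i$ with $1\le i<j$ and $\eta_i\le\eta_j$, or zero if there is none. We put
$$y_j=x_j-x_{\pi(j)},\qquad r_j=r_{\pi(j)}-z_j. \tag{3.1}$$

**Lemma 3.2.** *If (3.1) is used in the steps $j,\pi(j),\pi(\pi(j)),\dots$, then*
$$\|d_j\|\le\|A\|\sum_{i=1}^j\min(\eta_i,\dots,\eta_j)\,\|x_i-x_{i-1}\|.$$

*Proof.* We have $d_j=d_{\pi(j)}-g_j$. For $\pi(j)<i\le j$ the minimum equals $\eta_j$, so these terms of the sum bound $\|g_j\|$. For $i\le\pi(j)$ it equals $\min(\eta_i,\dots,\eta_{\pi(j)})$. By induction, the remaining terms bound $\|d_{\pi(j)}\|$. ∎

For a nondecreasing schedule, (3.1) is the recursive update, and the lemma reduces to the bound in [17, (6.7)]. For a strictly decreasing schedule it is the direct computation. The groupwise updates of Sleijpen and van der Vorst [16] are a predecessor of this rule. For the balanced schedule of Section 7, the anchors follow the pattern of Fenwick's partial sums [9].

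## 4. Positive definite systems

In this section we prove Theorem 2.2. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 4.1. The lower bound

We need a tridiagonal matrix with small off-diagonal entries at prescribed positions. Many such entries may be required, so we cannot afford to lose a constant factor at each of them. We use a chain of springs and masses whose sections all have the same impedance.

**Lemma 4.1.** *For any positive integers $\ell_1,\dots,\ell_s$ there is a symmetric tridiagonal matrix $H$ with spectrum in $[\mu,1]$ such that*
$$|h_{i,i-1}|\le\tau_{\ell_i}\qquad\text{and}\qquad\rho(H)\ge q^{\ell_1+\dots+\ell_s}.$$

*Proof.* Put $\theta_i=\ell_i\gamma$. Define a symmetric tridiagonal matrix $S$ and a diagonal matrix $M$ by
$$\phi^TS\phi=\sum_{i=1}^s\frac{(\phi_i-\phi_{i-1})^2}{\sinh\theta_i},\qquad
\phi^TM\phi=\phi_0^2+\sum_{i=1}^s\tanh\frac{\theta_i}2\,(\phi_{i-1}^2+\phi_i^2).$$
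Let $H=\mu M^{-1/2}(S+M)M^{-1/2}$. Since
$$\frac2{\sinh\theta_i}=\frac{\tanh(\theta_i/2)}{\sinh^2(\theta_i/2)}\le(\kappa-1)\tanh\frac{\theta_i}2,$$
we have $0\le S\le(\kappa-1)M$. So the spectrum of $H$ lies in $[\mu,1]$. Moreover,
$$|h_{i,i-1}|\le\frac{\mu}{\sinh\theta_i\tanh(\theta_i/2)}=\frac\mu{\cosh\theta_i-1}=\tau_{\ell_i}.$$

Now take $\phi_i=\exp(\theta_1+\dots+\theta_i)$, with $\phi_0=1$. The $i$th terms of the two sums contribute to $S+M$ a $2\times2$ block with diagonal entries $\coth\theta_i$ and off-diagonal entries $-1/\sinh\theta_i$. This block maps $(\phi_{i-1},\phi_i)$ to $(-\phi_{i-1},\phi_i)$. Adding the contributions, including that of the term $\phi_0^2$, gives
$$(S+M)\phi=\phi_se_s.$$
Hence $w=M^{1/2}\phi$ is orthogonal to $He_0,\dots,He_{s-1}$. It satisfies $w_0\ge1$ and $\|w\|^2\le\phi^T(S+M)\phi=\phi_s^2$. Therefore $\rho(H)\ge w_0/\|w\|\ge1/\phi_s$. ∎

Take a cutting with $\sum\ell_i=N+1$, as provided by Lemma 2.1. By (2.5), Lemmas 3.1 and 4.1 give $\mathcal E_\Sigma(\eta)\ge q^{N+1}$.

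### 4.2. Computing the residuals

For the upper bound we use only the steps of a longest admissible subsequence. So we may assume that $\eta$ is admissible, of length $n=N$, and that $\|g_j\|\le\eta_j\|y_j\|/K$. We have
$$\Lambda=\log(4\kappa)+(n+1)\gamma,\qquad\log(n+2)\le C\Lambda.$$

Put $x_i=0$, $r_i=b$ and $d_i=0$ for $i\le0$, and write $\nabla x_i=x_i-x_{i-1}$. The first differences of the iterates can be about $\sqrt\kappa$ times larger than the residuals, which is too large for the least accurate products. In those steps we therefore extrapolate from two anchors, so that only second differences enter.

**Lemma 4.2.** *There is a rule that computes $r_j$ from $x_1,\dots,x_j$, the earlier computed residuals and the product of step $j$, with the following property. If $q\le\hat q<1$ and*
$$\gamma\|\nabla x_i\|\le B\hat q^{\,i},\qquad\|\nabla^2x_i\|\le B\hat q^{\,i}\qquad\text{for all }i\le j, \tag{4.1}$$
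*then $\|d_j\|\le C\Lambda^2BK^{-1}\hat q^{\,j}$.*

*Proof.* Let $J=\lceil\Lambda\rceil$, and let $p$ be the least nonnegative integer with $2^{p+1}(J+2)\gamma>1$. Then $p\le J$, because $1/\gamma\le\sqrt\kappa/2$. Put $h=2^p$ and
$$I_l=\{i\le0\}\cup\{1\le i\le n:\ \eta_i\le\tau_{2^l}\},\qquad 0\le l\le p.$$
These sets decrease with $l$. By (2.3), any $2^l$ consecutive integers not exceeding $n$ include an element of $I_l$. In particular, $I_0$ contains all steps.

*Steps in $I_p$.* Here we use (3.1). The anchor of such a step lies in $I_p$ again, so Lemma 3.2 applies. Moreover, $\min(\eta_i,\dots,\eta_j)\le\tau_{\max(h,m)}$ with $m=j-i+1$. From (2.6) and $1/(1-e^{-t})\le1+1/t$ we get
$$\tau_mq^{-m}\le\gamma^2+m^{-2}.$$
Hence
$$\hat q^{-j}\|d_j\|\le\frac B{K\gamma}\sum_{m=1}^n\tau_{\max(h,m)}\,q^{-m}
\le\frac BK\Bigl(n\gamma+\frac2{h\gamma}\Bigr)\le\frac{C\Lambda B}K. \tag{4.2}$$

*Steps $j\in I_l\setminus I_{l+1}$ with $l<p$.* Put $m=2^{l+1}$, so that $(J+2)m\gamma\le1$. Let $j_1$ be the largest element of $I_{l+1}$ below $j$. Let $j_2$ be the largest element of $I_{l+1}$ not exceeding $j_1-Jm$. Then
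$$j-j_1\le m,\qquad j-j_2\le(J+2)m,\qquad t:=\frac{j-j_1}{j_1-j_2}\le\frac1J.$$
We set
$$y_j=x_j-(1+t)x_{j_1}+t\,x_{j_2},\qquad r_j=(1+t)r_{j_1}-t\,r_{j_2}-z_j.$$
This gives $d_j=(1+t)d_{j_1}-t\,d_{j_2}-g_j$.

The vector $y_j/(j-j_1)$ is the mean of $\nabla x_i$ over $j_1<i\le j$ minus its mean over $j_2<i\le j_1$. Since $\hat q^{\,i}\le e\,\hat q^{\,j}$ for $j_2\le i\le j$, we obtain
$$\|y_j\|\le m\sum_{j_2<i\le j}\|\nabla^2x_i\|\le e(J+2)m^2B\hat q^{\,j}.$$
Also $\eta_j\le\tau_{m/2}\le2/m^2$. Therefore $\|g_j\|\le2e(J+2)BK^{-1}\hat q^{\,j}$.

*Accumulation.* Let $\Delta_l$ be the maximum of $\hat q^{-i}\|d_i\|$ over the elements of $I_l$ up to the current step. We have shown that
$$\Delta_l\le\Bigl(\bigl(1+\tfrac1J\bigr)e^{2^{l+1}\gamma}+\frac eJ\Bigr)\Delta_{l+1}+\frac{2e(J+2)B}K\qquad(l<p).$$
The factor in parentheses is at most $\exp(4/J+2^{l+1}\gamma)$. The product of these factors over $l<p$ is at most $e^5$. Together with (4.2), this gives $\Delta_0\le C\Lambda^2B/K$. ∎

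### 4.3. A damped Chebyshev iteration

It remains to find an iteration that keeps the Chebyshev rate when $\|d_j\|$ is smaller than $q^j$ by only a polylogarithmic factor. We use a semi-iterative method generated by Faber polynomials, cf. [8]. The underlying region is a thin convex neighborhood of $[\mu,1]$ with a corner at its left end.

Let $\delta=c_0\Lambda^{-2}$, where $c_0>0$ is a sufficiently small absolute constant. Put
$$\alpha=2-\delta,\qquad\mu_1=(1-\delta)\mu,\qquad\sigma=(1+\delta)2^{-\alpha}(1-\mu_1),\qquad
\psi(w)=\mu_1-\sigma\frac{(1-w)^\alpha}w.$$
For $\delta=0$ this is the Joukowski map of Chebyshev iteration. We define the power series
$$f(w)=-w\psi(w)=\sum_{j\ge0}f_jw^j,\qquad a(w)=-\frac{w\psi'(w)}{\psi(w)}=\sum_{j\ge0}a_jw^j,$$
$$G(w)=(A-\psi(w)I)^{-1}=w\,(wA+f(w)I)^{-1}.$$
Note that $f_0=\sigma$ and $G(0)=0$. We write $[F]_j$ for the coefficient of $w^j$ in a series $F$. The following lemma is proved in Appendix A.

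**Lemma 4.3.** *The function $\psi$ has exactly one zero $\hat q$ in the unit disk. Let $A$ be Hermitian with spectrum in $[\mu,1]$, and put*
$$\Phi_0=AG,\qquad\Phi_1=\gamma(1-w/\hat q)\,G,\qquad\Phi_2=(1-w/\hat q)^2G.$$
*Then, with an absolute constant $C_1$:*

1. *$q<\hat q<1$, $\ \hat q^{\,n+1}\le\frac65q^{n+1}$, and $a_j\ge\hat q^{-j}$ for all $j$;*
2. *$\|[w\psi'G]_j\|\le2$ for all $j$;*
3. *$\sum_{j=1}^{n+1}\|[\Phi_s]_j\|\le C_1\Lambda^{10}$ for $s=0,1,2$;*
4. *$\|[a\Phi_s]_j\|\le C_1\Lambda^5$ for $s=1,2$ and all $j$.*

The method starts from $u_0=x_0=0$ and $r_0=b$. For $j=0,\dots,n$ it determines $u_{j+1}$ and $x_{j+1}$ from
$$\sum_{i=0}^jf_i\,u_{j+1-i}=a_jb-\hat q^{-j}(b-r_j),\qquad x_{j+1}=\hat q^{\,j+1}u_{j+1}. \tag{4.3}$$
The residuals $r_1,\dots,r_n$ are computed as in Lemma 4.2, with one product each. The output is $x=u_{n+1}/a_{n+1}$.

*Proof of the upper bound in Theorem 2.2.* Let $U=\sum u_jw^j$ and $E=\sum\hat q^{-j}d_jw^j$ be formal series, where we continue (4.3) with $d_j=0$ for $j>n$. Since $\hat q^{-j}(b-r_j)=Au_j-\hat q^{-j}d_j$, the recurrence reads $(A-\psi I)U=ab+E$. Hence $U=G(ab+E)$, and therefore
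$$ab-AU=w\psi'Gb-\Phi_0E, \tag{4.4}$$
$$\gamma^{2-s}\sum_j\hat q^{-j}(\nabla^sx_j)\,w^j=a\Phi_sb+\Phi_sE\qquad(s=1,2). \tag{4.5}$$

Put $\theta=1/(2C_1\Lambda^{10})$. We claim that $\|d_j\|\le\theta\hat q^{\,j}$ for all $j\le n$. Assume this for all indices below $j$. Since $\Phi_s(0)=0$, the coefficients of $\Phi_sE$ up to order $j$ involve only $d_0,\dots,d_{j-1}$. By part 3 of Lemma 4.3, they have norm at most $1/2$. Part 4 and (4.5) then give (4.1) with $B=C_1\Lambda^5+1$. Lemma 4.2 yields
$$\|d_j\|\le C\Lambda^7K^{-1}\hat q^{\,j}.$$
This proves the claim if $K$ is a sufficiently large multiple of $\Lambda^{17}$.

Finally, take the coefficient of $w^{n+1}$ in (4.4). Parts 2 and 3 give $\|a_{n+1}b-Au_{n+1}\|\le\frac52$. By part 1,
$$\|b-Ax\|\le\tfrac52\,\hat q^{\,n+1}\le3q^{n+1}.\qquad∎$$

### 4.4. Discussion

Chebyshev iteration with $n$ exact products guarantees the residual $2q^{n+1}/(1+q^{2n+2})$. With any admissible schedule divided by $K$, the iteration (4.3) has almost the same guarantee, and it uses no restarts or additional products. The coefficients in (4.3) depend only on $\kappa$ and $n$. The order of the tolerances affects only the way in which the residuals are computed. This supports the view in [17] that the vectors to which the matrix is applied decide which errors can be tolerated.

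We have not tried to reduce the exponent 17. The constant $K$ is far too pessimistic for use as a practical safety factor.

## 5. Indefinite and non-Hermitian systems

In this section we prove Theorem 2.3. A *Fekete set* of $r$ points in a compact set $Y$ is a subset $Z$ that maximizes the product of the mutual distances. By maximality, its Lagrange basis polynomials are bounded by one on $Y$. Let $\|p\|_{2,Z}$ be the root mean square of $|p|$ on $Z$. Then
$$\|p\|_Y\le r\,\|p\|_{2,Z}\le r\,\|p\|_Z\qquad(\deg p<r). \tag{5.1}$$

### 5.1. The lower bound

Nested Fekete sets with rapidly decreasing weights take the place of the chain in Lemma 4.1.

**Lemma 5.1.** *Assume that $\epsilon_j\ge q^j$ for all $j$. Let $\ell_1,\dots,\ell_s$ be positive integers, and put $r=s+1$. There is a normal upper Hessenberg matrix $H$ with spectrum in $\Sigma$ such that*
$$|h_{i,i-1}|\le4r\,q^{\ell_i-1}\qquad\text{and}\qquad\rho(H)\ge\frac{q^{\ell_1+\dots+\ell_s}}{2r^{3/2}}.$$

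*Proof.* Put $\zeta_i=q^{\ell_i-1}$, and let $i_1<\dots<i_t$ be the indices with $\zeta_i\le1/(2r)$. Let $Z_{t+1}$ be a Fekete set of $r$ points in $\Sigma$. For $l=t,\dots,1$, let $Z_l$ be a Fekete set of $i_l$ points in $Z_{l+1}$. Put $\omega_1=1$ and $\omega_{l+1}=\zeta_{i_l}\omega_l$, and define
$$\|p\|_\omega^2=\sum_{l=1}^{t+1}\omega_l^2\sum_{z\in Z_l}|p(z)|^2.$$

For the corresponding inner product, multiplication by $z$ is a normal operator on the functions on $Z_{t+1}$, with spectrum $Z_{t+1}$. Let $H$ be its matrix in the basis of orthonormal polynomials. It is upper Hessenberg, and $|h_{i,i-1}|=\nu_i/\nu_{i-1}$, where $\nu_i$ is the least norm of a monic polynomial of degree $i$.

If $\zeta_i>1/(2r)$, the bound on $|h_{i,i-1}|$ follows from $\|H\|\le1$. Otherwise $i=i_l$ for some $l$. Let $\chi$ be the monic polynomial with zero set $Z_l$, and let $\beta$ be the minimum of $|\chi'|$ on $Z_l$. The bound on the Lagrange basis gives $|\chi|\le2\beta$ on $Z_{l+1}$. By (5.1), $|\chi|\le2\beta r^m$ on $Z_{l+1+m}$. Since $\omega_{l+1+m}\le(2r)^{-m}\omega_{l+1}$, we find
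$$\nu_i\le\|\chi\|_\omega\le4\sqrt r\,\beta\,\omega_{l+1}.$$
A monic polynomial $p$ of degree $i-1$ satisfies $\sum_{z\in Z_l}p(z)/\chi'(z)=1$. By the Cauchy–Schwarz inequality, $\nu_{i-1}\ge\beta\omega_l/\sqrt r$. Hence $|h_{i,i-1}|\le4r\zeta_i$.

Finally, $\rho(H)$ is the minimum of $\|p\|_\omega/\|1\|_\omega$ over all $p$ with $\deg p\le s$ and $p(0)=1$. We have $\|1\|_\omega\le2\sqrt r$, and (5.1) gives
$$\|p\|_\omega\ge\omega_{t+1}\,\epsilon_s/r\ge\zeta_1\cdots\zeta_s\,q^s/r=q^{\ell_1+\dots+\ell_s}/r.\qquad∎$$

Take a cutting with $\sum\ell_i=N+1$. Then $r\le N+2$, and $\eta_j>q^{\ell_i}$ for $j\in W_i$. Lemma 3.1 applies to the schedule $K\eta$ whenever $K\ge4(N+2)/q$. It gives
$$\mathcal E_\Sigma(K\eta)\ge\frac{q^{N+1}}{2(N+2)^{3/2}},$$
which proves the first inequality of Theorem 2.3.

### 5.2. The upper bound

Again we may assume that $\eta$ is admissible, of length $n=N$. We write $X\lesssim Y$ if $X\le(n+2)^CY$ with $C$ depending only on $\Sigma$.

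Let $\|p(A)\|\le3\|p\|_\Sigma$ for all $p$. Then $\|A\|\le3$. By (2.7) there is a polynomial $p$, depending only on $\Sigma$, with $\|1-zp\|_\Sigma\le1/6$. Hence $A$ is invertible, with $\|A^{-1}\|\le6\|p\|_\Sigma$. In particular, $x_*=A^{-1}b$ satisfies $\|x_*\|\lesssim1$.

We first construct a polynomial basis without near breakdowns. Let $Z$ be a Fekete set of $n+2$ points in $\Sigma$, and let $p_0=1,p_1,\dots,p_{n+1}$ be the orthonormal polynomials for $\|\cdot\|_{2,Z}$. Let $R_j$ attain the minimum $\epsilon_j$. Put
$$P_0=1,\qquad P_j=p_j+\frac{\xi_j}{2(n+2)}\,\frac{R_{j-1}}{\epsilon_{j-1}},\qquad\beta_j=P_j(0),$$
where $|\xi_j|=1$ and $p_j(0)=\xi_j|p_j(0)|$. Then $P_j$ has degree $j$. From (2.7) and (5.1) we get
$$\|P_j\|_\Sigma\le n+3,\qquad q^{-j}\lesssim|\beta_j|\lesssim q^{-j}. \tag{5.2}$$
Since $\|P_j-p_j\|_{2,Z}\le1/(2n+4)$, every coefficient vector $c$ satisfies
$$\Bigl\|\sum_jc_jP_j\Bigr\|_{2,Z}\ge\tfrac12\|c\|. \tag{5.3}$$

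Write $zP_j=\sum_{i\le j+1}h_{ij}P_i$. For $j=0,\dots,n$ the method determines $x_{j+1}$ from
$$\sum_{i\le j+1}h_{ij}\beta_ix_i=-\beta_jr_j,$$
and it returns $x_{n+1}$. This is the recurrence [17, (2.6)] for the iterates. The residuals are computed by (3.1).

Since $\sum_ih_{ij}\beta_i=0$, the vectors $v_j=\beta_j(x_*-x_j)$ satisfy
$$\sum_ih_{ij}v_i=Av_j+\beta_jd_j,\qquad v_0=x_*.$$
Define polynomials $Q_{jl}$ by $P_j[z,z']=\sum_{l<j}Q_{jl}(z)P_l(z')$, with $Q_{jl}=0$ for $l\ge j$. Taking divided differences in the recurrence for the $P_j$ gives $\sum_ih_{ij}Q_{il}=zQ_{jl}+\delta_{jl}$, with the Kronecker symbol. By induction,
$$v_j=P_j(A)x_*+\sum_{l<j}Q_{jl}(A)\beta_ld_l.$$
By (5.3) and (2.7), $\|Q_{jl}\|_\Sigma\lesssim1$. With (5.2) we conclude that, for some $M\lesssim1$,
$$\|x_*-x_j\|\le Mq^j\Bigl(1+\sum_{l<j}q^{-l}\|d_l\|\Bigr)\qquad(j\le n+1). \tag{5.4}$$

Assume that $\|d_l\|\le q^l$ for all $l<j$. Then (5.4) gives $\|x_i-x_{i-1}\|\le2(n+2)Mq^{i-1}$ for $i\le j$. For the tolerances $\eta/K$, Lemma 3.2 and (2.3) yield
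$$\|d_j\|\le\frac3K\sum_{i=1}^jq^{j-i+1}\cdot2(n+2)Mq^{i-1}\le q^j,$$
provided that $K\ge6(n+2)^2M$. So $\|d_j\|\le q^j$ for all $j\le n$, and (5.4) gives $\|b-Ax_{n+1}\|\lesssim q^n$. This completes the proof of Theorem 2.3. ∎

## 6. Tolerances chosen during the run

The matrices in our lower bounds depend on the schedule. Practical strategies choose $\eta_j$ from computed quantities, and they might seem to escape these bounds. We show that, for methods of Krylov type, they gain at most polynomial factors.

A run is *of Krylov type* if $y_j\in\operatorname{span}(b,z_1,\dots,z_{j-1})$ for all $j$, and $x\in\operatorname{span}(b,z_1,\dots,z_k)$. This includes all methods in [17], as well as their restarted and nested versions.

**Theorem 6.1.** *For every $\Sigma$ and $k\ge1$ there are a normal matrix $A$ of norm one with spectrum in $\Sigma$, and unit vectors $b,u_1,\dots,u_k$, with the following property. Let the errors be $g_j=\eta_j\|y_j\|u_j$. Then every run of Krylov type with $k$ steps satisfies*
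$$\|b-Ax\|\ge\frac{\mathcal E_\Sigma(\eta/K')}{2(k+2)},\qquad K'=2(k+2)^{3/2},$$
*where $\eta$ is the schedule actually used, however the tolerances and coefficients were chosen.*

*Proof.* Let $Z$ be a Fekete set of $k+2$ points in $\Sigma$. Let $A$ be the direct sum of $k+1$ copies of $\operatorname{diag}(Z)$ and of one eigenvalue in $\Sigma$ of modulus one. Let $u_0,\dots,u_k$ be the normalized all-ones vectors of the copies, and put $b=u_0$.

Following the linear combinations made in the run, we can write each vector $v$ among $y_1,\dots,y_k$ and $b-Ax$ as
$$v=\sum_ip_i(A)u_i,\qquad\deg p_i\le k+1,\qquad\|v\|^2=\sum_i\|p_i\|_{2,Z}^2.$$
For $v=y_j$ only indices $i<j$ occur.

Freeze the coefficients of these linear combinations. This defines a deterministic method. Apply it, with the schedule $\eta/K'$, to any problem $(A',b')$ with $A'$ normal and spectrum in $\Sigma$. Put $u_0'=b'$. We claim that its errors have the form $g_j'=\eta_j\|y_j\|u_j'$ with $\|u_j'\|\le k^{-1/2}$.

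If this holds before step $j$, then $y_j'=\sum_ip_i(A')u_i'$, with the same polynomials as for $y_j$. By (5.1) and the Cauchy–Schwarz inequality,
$$\|y_j'\|\le(k+2)\sum_i\|p_i\|_{2,Z}\|u_i'\|\le\sqrt2\,(k+2)\|y_j\|.$$
Since $\|g_j'\|\le\eta_j\|y_j'\|/K'$, the claim holds in step $j$.

The same estimate bounds the final residual of the frozen method by $\sqrt2(k+2)\|b-Ax\|$. This number is therefore an upper bound for $\mathcal E_\Sigma(\eta/K')$. ∎

For $\Sigma=[1/\kappa,1]$ with $\kappa\ge2$, every such run thus ends with a residual of at least $q^{N(\eta/K')+1}/(2k+4)$.

## 7. Relaxation and the other strategies

We now describe the admissible schedules in which no tolerance can be increased. Number the nodes of a binary tree $1,\dots,n$, so that each node comes after its left subtree and before its right subtree. Let $m_j$ be the size of the subtree with root $j$. The *schedule of the tree* is $\eta_j=\tau_{m_j}$. The tree can be recovered from its schedule as the Cartesian tree of Vuillemin [20].

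**Proposition 7.1.** *The componentwise maximal admissible schedules of length $n$ are exactly the schedules of the $\frac1{n+1}\binom{2n}n$ binary trees with $n$ nodes.*

*Proof.* The lowest common ancestor of a window belongs to the window, and its subtree contains the window. So the schedule of a tree is admissible.

Any admissible schedule has a step with $\eta_j\le\tau_n$. Take it as the root, and repeat the argument on both sides. This shows that the schedule is dominated by that of a tree.

If the schedule of one tree is dominated by that of another, the roots agree, because only the root has a tolerance as small as $\tau_n$. By induction the trees agree. ∎

In the rest of this section $\Sigma=[1/\kappa,1]$ with $\kappa\ge2$, and the thresholds are those in (2.6).

### 7.1. Monotone schedules

The tree without left children gives $\eta_j=\tau_{n+1-j}$. With $\varepsilon=q^{n+1}$, this is about $2\varepsilon/(\kappa q^j)$ as long as $q^j\gg\varepsilon$. It is the relaxation strategy, scaled by $1/\kappa$ and with the residual norm replaced by $q^j$. Among nondecreasing schedules it cannot be improved substantially by any method.

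**Corollary 7.2.** *If $\eta$ is nondecreasing and $\mathcal E_\Sigma(\eta)\le\varepsilon$, then $\eta_j\le8\varepsilon/(\kappa q^j)$ in every step with $q^j>2\varepsilon$.*

*Proof.* In (2.4) we can always take the first step of the window. Hence
$$N(\eta)=\min\Bigl\{k,\ \min_j\,(j-1+m_j)\Bigr\}. \tag{7.1}$$
Theorem 2.2 gives $q^{m_j}\le\varepsilon/q^j<1/2$. So $m_j\ge1$, and $\eta_j\le\tau_{m_j}\le8\mu q^{m_j}$. ∎

The effective length does not change when a schedule is reversed. The need for accurate products at the beginning is therefore a property of the usual recurrences and not of the problem. By Proposition 7.1, the most accurate product can be placed in any step.

### 7.2. The cost of a schedule

Let a product with tolerance $\eta$ cost $\varphi(\eta)$, where $\varphi$ is nonincreasing. By Proposition 7.1, the least cost $w_n$ of an admissible schedule of length $n$ satisfies
$$w_0=0,\qquad w_n=\varphi(\tau_n)+\min_{0\le i<n}\,(w_i+w_{n-1-i}).$$

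In any tree, at most $n-m+1$ nodes have a subtree of size at least $m$. Indeed, a lowest such node has at least $m-1$ descendants, none of which is counted. For relaxation this bound is attained for every $m$. So, whatever $\varphi$ is, no maximal admissible schedule costs more than relaxation.

As an example, let $n=2^p-1$ and $\varepsilon=q^{n+1}$, and count digits by taking $\varphi(\eta)=\log(1/\eta)$. From (2.6),
$$\tfrac12q^{-m}\le1/\tau_m\le4m^2q^{-m}.$$
Relaxation therefore uses at least $\frac12\log(1/\varepsilon)-1$ digits per product on average. The balanced tree has subtree sizes $1,3,1,7,1,3,1,15,\dots$, and its average is $\mathcal O(1+\gamma p)$. Since $\gamma p=\mathcal O(\log\Lambda)$, this is $\mathcal O(\log\log(4\kappa/\varepsilon))$, also after division of the tolerances by $K$.

The saving depends on the order. Sort the balanced schedule into nondecreasing order, and let $p$ be even. Step $2^{p/2}$ then has grade $2^{p/2}-1$, and (7.1) gives $N\le2\sqrt{n+1}-2$. The same tolerances that were worth $n$ exact products are now worth $\mathcal O(\sqrt n)$.

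## 8. Conclusions and outlook

For a known spectral set, the worst-case value of a schedule is described by the length of its longest admissible subsequence. For positive definite systems this description is sharp up to a factor 3 in the residual and a polylogarithmic factor in the tolerances. Under assumption (2.7) it holds for indefinite and non-Hermitian systems up to polynomial factors. Relaxation, its reversal and the balanced schedule are instances of a single condition, and updating the residual from suitable anchors makes each of them usable.

Several questions remain. We do not know the smallest possible factor $K$ in Theorem 2.2. Our methods need the set $\Sigma$ and store all iterates, and we have not studied their rounding errors or tested them numerically. Our bounds also concern the worst case over a spectral set. They do not describe the superlinear convergence of the Conjugate Gradient method or GMRES for an individual matrix. It would be useful to know whether anchored versions of these methods can follow every admissible schedule without spectral information.

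## Appendix A. Proof of Lemma 4.3

We may assume that $\delta$ is small, so that $1/8\le\sigma\le1$. The functions $\psi$ and $\psi'$ are continuous on the closed unit disk without the origin.

*The region.* Let $w=e^{i\omega}$ with $0\le\omega\le2\pi$, and put $\vartheta=(\pi-\omega)/2$ and $v=|1-w|=2\cos\vartheta$. Then $1-w=ve^{-i\vartheta}$ and $-1/w=e^{2i\vartheta}$, so
$$\psi(w)=\mu_1+\sigma v^\alpha e^{i\delta\vartheta}. \tag{A.1}$$
This curve runs once clockwise around
$$\Omega=\{\mu_1+\varrho e^{i\phi}:\ |\phi|<\delta\pi/2,\ 0<\varrho\,u(\phi)<1\},\qquad u(\phi)=\sigma^{-1}\bigl(2\cos(\phi/\delta)\bigr)^{-\alpha}.$$
The function $u$ is positive and convex, so $u+u''>0$. Hence $\varrho\,u(\phi)$ is a convex function on the sector, and $\Omega$ is convex. It contains $[\mu,1]$, and its closure does not contain zero.

Since $\psi$ has one simple pole, the argument principle shows that $\psi$ omits $[\mu,1]$ in the disk and has exactly one zero $\hat q$ there, which is simple. In particular, $G$ is analytic in the disk, and $G$ and $G'$ are continuous up to the boundary.

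*Part 1.* For $t>0$,
$$\psi(e^{-t})=\mu_1-4\sigma\sinh^2(t/2)\,(1-e^{-t})^{-\delta}.$$
Moreover, $\mu_1<4\sigma\sinh^2(\gamma/2)\le(1+C\delta)\mu_1$. Hence $\psi(q)<0$.

Let $\xi=1/(6\Lambda)$ and $t=(1-\xi)\gamma$. Then $\sinh(t/2)\le(1-\xi)\sinh(\gamma/2)$ and $(1-e^{-t})^{-1}\le1+2/\gamma\le e^\Lambda$. For small $c_0$ we have $(1-\xi)^2(1+C\delta)e^{\delta\Lambda}<1$, so $\psi(e^{-t})>0$. It follows that $q<\hat q<q^{1-\xi}$. Therefore
$$\hat q^{\,n+1}\le e^{1/6}q^{n+1}\le\tfrac65q^{n+1},\qquad e^{-\Lambda}\le1-\hat q\le\gamma.$$

Write $f=(1-w/\hat q)\tilde f$. Since $1<\alpha<2$, we have $f_l>0$ for $l\ge2$. As $f(\hat q)=0$, the coefficients of $\tilde f$ satisfy $\tilde f_0=\sigma$ and
$$\tilde f_j=\sum_{l\le j}f_l\hat q^{\,l-j}=-\sum_{l>j}f_l\hat q^{\,l-j}<0\qquad(j\ge1).$$
So $1/\tilde f$ and $-w\tilde f'$ have nonnegative coefficients. The inequality $a_j\ge\hat q^{-j}$ now follows from
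$$a=\frac1{1-w/\hat q}-\frac{w\tilde f'}{\tilde f}.$$

*Part 2.* This is the classical bound for the Faber polynomials of a convex set [12]. For $\lambda\in[\mu,1]$, the function $w\psi'/(\lambda-\psi)$ is analytic in the disk, continuous up to the boundary, and equal to one at the origin. On the circle its real part is $-\frac d{d\omega}\arg(\psi-\lambda)$, which is nonnegative because $\Omega$ is convex. By Carathéodory's inequality, its Taylor coefficients have modulus at most 2. Now diagonalize $A$.

*A distance estimate.* For $|w|=1$ and $\lambda\in[\mu,1]$ we claim that
$$|\lambda-\psi(w)|\ge c\,\delta^2(\lambda+v^\alpha),\qquad|\psi(w)|\ge c\,(\mu+v^\alpha). \tag{A.2}$$
The second inequality follows by taking the real part in (A.1).

For the first, put $t=\lambda-\mu_1$ and $\varrho=\sigma v^\alpha$. Then $\delta\lambda\le t\le1-\mu_1$, and
$$|\lambda-\psi|=|t-\varrho e^{i\delta\vartheta}|\ge\max\bigl\{\varrho-t,\ (t+\varrho)\,|\sin(\delta\vartheta/2)|\bigr\}.$$
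If $|\vartheta|\ge1$, the second term is at least $c\delta(\delta\lambda+\varrho)$.

If $|\vartheta|<1$, then $v\ge1\ge\lambda$, and it suffices to obtain the lower bound $c\delta^2\varrho$. For $\vartheta^2\ge\delta/4$ the second term is at least $c\delta^{3/2}\varrho$. For $\vartheta^2<\delta/4$ we have
$$\varrho\ge(1+\delta)(1-\vartheta^2)(1-\mu_1)\ge(1+\delta/2)\,t,$$
so the first term is at least $\delta\varrho/3$. This proves (A.2).

*Parts 3 and 4.* On the circle, $|1-w/\hat q|\le C(v+\gamma)$, because $\hat q>q>1/6$. Also $(v+\gamma)^2\le C(\mu+v^\alpha)$. By (A.2),
$$\|\Phi_s(w)\|\le C\delta^{-2}\qquad(s=0,1,2).$$
Next, $|\psi'|\le Cv^{\alpha-1}$ and
$$\frac{v^{\alpha-1}}{\mu+v^\alpha}\le\min\Bigl(\frac1v,\frac2\mu\Bigr),\qquad\frac1{|w-\hat q|}\le\min\Bigl(\frac2v,e^\Lambda\Bigr).$$
Both right-hand sides have integral at most $C\Lambda$ over the circle. With (A.2) this gives
$$\int_0^{2\pi}\|\psi'G\|\,d\omega\le C\delta^{-2}\Lambda,\qquad\int_0^{2\pi}|a|\,d\omega\le C\Lambda.$$

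Since
$$\Phi_s'=\Phi_s\Bigl(\frac s{w-\hat q}\,I+\psi'G\Bigr),$$
the integral of $\|\Phi_s'\|$ is at most $C\delta^{-4}\Lambda$. Cauchy's formula yields $\|[\Phi_s]_j\|\le C\delta^{-4}\Lambda/j$. Summing over $1\le j\le n+1$ gives $C\delta^{-4}\Lambda^2$, which proves part 3.

For $s=1,2$, the zero of $\Phi_s$ at $\hat q$ cancels the pole of $a$. So $a\Phi_s$ is analytic in the disk and continuous up to the boundary. Cauchy's formula bounds its coefficients by $C\delta^{-2}\Lambda$, which proves part 4. ∎

## References

[1] B. Beckermann, *Image numérique, GMRES et polynômes de Faber*, C. R. Math. Acad. Sci. Paris, 340 (2005), pp. 855–860.

[2] A. Bouras and V. Frayssé, *Inexact matrix-vector products in Krylov methods for solving linear systems: a relaxation strategy*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 660–678.

[3] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

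[4] J. S. Christiansen, B. Simon, and M. Zinchenko, *Asymptotics of Chebyshev polynomials, V. Residual polynomials*, Ramanujan J., 61 (2023), pp. 251–278.

[5] M. Crouzeix and C. Palencia, *The numerical range is a $(1+\sqrt2)$-spectral set*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 649–655.

[6] N. Cundy, J. van den Eshof, A. Frommer, S. Krieg, T. Lippert, and K. Schäfer, *Numerical methods for the QCD overlap operator: III. Nested iterations*, Comput. Phys. Comm., 165 (2005), pp. 221–242.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[8] M. Eiermann, *On semiiterative methods generated by Faber polynomials*, Numer. Math., 56 (1989), pp. 139–156.

[9] P. M. Fenwick, *A new data structure for cumulative frequency tables*, Software Pract. Exper., 24 (1994), pp. 327–336.

[10] L. Giraud, S. Gratton, and J. Langou, *Convergence in backward error of relaxed GMRES*, SIAM J. Sci. Comput., 29 (2007), pp. 710–728.

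[11] S. Gratton, E. Simon, D. Titley-Peloquin, and Ph. L. Toint, *Minimizing convex quadratics with variable precision conjugate gradients*, Numer. Linear Algebra Appl., 28 (2021), e2337.

[12] T. Kövari and Ch. Pommerenke, *On Faber polynomials and Faber expansions*, Math. Z., 99 (1967), pp. 193–206.

[13] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[14] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.

[15] V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003), pp. 454–477.

[16] G. L. G. Sleijpen and H. A. van der Vorst, *Reliable updated residuals in hybrid Bi-CG methods*, Computing, 56 (1996), pp. 141–163.

[17] J. van den Eshof and G. L. G. Sleijpen, *Inexact Krylov subspace methods for linear systems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 125–153. Section and equation numbers refer to the version of June 5, 2003.

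[18] J. van den Eshof, G. L. G. Sleijpen, and M. B. van Gijzen, *Relaxation strategies for nested Krylov methods*, J. Comput. Appl. Math., 177 (2005), pp. 347–365.

[19] G. Van Dessel and F. Glineur, *Optimal inexactness schedules for tunable oracle based methods*, arXiv:2309.07787, 2023.

[20] J. Vuillemin, *A unifying look at data structures*, Comm. ACM, 23 (1980), pp. 229–239.

[21] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems 29, 2016.
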